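\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\m}{\mathsf{m}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\Nn}{\mathsf{N}}
\newcommand{\Ee}{\mathsf{E}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\coh}{\mathsf{coh}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\pack}{\mathsf{pack}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{The Lov\'asz Number and the Price of a Synchronization Graph\\ under Sigmoid Contrastive Loss}
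\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoders for more than two modalities are trained by summing pairwise contrastive losses over the edges of a \emph{synchronization graph} $G$. We ask how $G$ affects the number of items that can be embedded in $\R^d$ with zero sigmoid loss and margin $\m$. Suppose that the relative bias is zero and that nearest neighbor search must succeed between every two modalities, adjacent or not. We prove that, for every graph, this number is $(1+o(1))^d\,\Delta_d\,(\vartheta\m)^{-d/2}$ as $d\to\infty$ and then $\m\to0$. Here $\Delta_d$ is the sphere packing density and $\vartheta$ is the Lov\'asz number of the complement of $G$. If each edge may choose its own nonpositive bias, Schrijver's number replaces Lov\'asz's. The retrieval requirement cannot be dropped from the first statement: we construct graphs with arbitrarily large $\vartheta$ on which matrix-valued adapters embed $(C\m)^{-d/2}$ items, for an absolute constant $C$. On these graphs, a largest zero-loss configuration must fail at retrieval between some two unpaired modalities on almost every item.
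\end{abstract}

\section{Introduction}

\paragraph{Background.} Models that embed images, text, audio and other data in one space are usually trained with a sum of two-modality contrastive losses. The pairs that enter the sum are the edges of the \emph{synchronization graph}. Contrastive multiview coding can use all pairs \cite{TKI20}. ImageBind uses a star, and relies on retrieval between the leaves emerging without being trained \cite{GEL23}.

Bangachev, Bresler, Noman and Polyanskiy \cite{BBNP25} described the configurations on which the sigmoid loss of SigLIP \cite{ZMKB23} tends to zero when inverse temperature and bias are trained. For two modalities these are the \emph{$(\m,\rb)$-constellations}, that is, unit vectors $U_i,V_i\in\R^d$, $i\in[N]$, with
\begin{equation}\label{eq:const}
\ip{U_i}{V_i}\ge\rb+\m\quad\forall i,\qquad\qquad \ip{U_i}{V_j}\le\rb-\m\quad\forall i\ne j.
\end{equation}
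Here $\m>0$ is the \emph{margin} and $\rb$, the bias divided by the inverse temperature, is the \emph{relative bias}. They show that large constellations require $3\m\le1+\rb$, bound their size, and observe that training pushes $\rb$ towards zero. For $k$ modalities they build constellations by appending the vertices of a regular simplex to a common spherical code. This raises two questions.

\emph{1. What does the graph cost?} The simplex construction is the same for a star, a cycle and a complete graph, and it comes with no converse. If $\rb=1-\m$, all modalities coincide along edges and the graph is irrelevant. Near $\rb=0$, however, adjacent modalities must keep away from each other, and the graph determines how much room is left for the data.

\emph{2. Is capacity compatible with retrieval between unpaired modalities?} The loss says nothing about non-adjacent pairs. One might hope that among the configurations holding the most items there is always one that also synchronizes these pairs.

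\paragraph{Our Contributions.} We first fix the objects. Throughout, $G$ is a graph on $[k]$ with at least one edge, $U^a_i\in\mathbb S^{d-1}$ represents item $i\in[N]$ in modality $a\in[k]$, and logarithms are natural.

\begin{definition}[Constellations on a Graph]
The family $(U^a_i)$ is a \emph{$(G,\m,\rb)$-constellation} if $\{(U_i^a,U_i^c)\}_{i=1}^N$ satisfies \eqref{eq:const} for every edge $ac$. It is \emph{coherent} if, in addition,
\begin{equation}\label{eq:coh}
\ip{U^a_i}{U^c_j}\le\ip{U^a_i}{U^c_i}\qquad\text{for all }a,c\in[k]\text{ and }i,j\in[N].
\end{equation}
In a $(G,\m,\rb)$-constellation \emph{with separate biases}, each edge $ac$ need only satisfy \eqref{eq:const} with a relative bias $\rb_{ac}\le\rb$ of its own.
\end{definition}

The first notion is the zero-loss condition of \cite[Section 3.4]{BBNP25}. Coherence says that the correct answer is a nearest neighbor between any two modalities. The last notion arises when each pairwise loss has its own parameters. Write $\Nn^\coh_G\le\Nn_G\le\Nn^\sep_G$ for the largest possible $N$ in the three cases, as functions of $(d,\m,\rb)$. Let $\Ee^\coh_G\le\Ee_G\le\Ee^\sep_G$ be the corresponding exponents $\liminf_{d\to\infty}\frac1d\log\Nn$.

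Let $\Delta_d\in[2^{-d},1]$ be the largest density of a sphere packing in $\R^d$ and let $\Ee_\pack=\liminf_d\frac1d\log\Delta_d$. At small margins, perfectly aligned modalities hold about $\Delta_d\,\m^{-d/2}$ items. We therefore define
\[
\price(G)=\limsup_{\m\to0}\ \frac1\m\exp\big(2\Ee_\pack-2\Ee_G(\m,0)\big),
\]
and likewise $\price^\coh(G)$ and $\price^\sep(G)$. The price is the factor by which the margin shrinks, for given $N$ and $d$, when alignment is replaced by synchronization along $G$ at zero relative bias.

\paragraph{1. The Price Is the Lov\'asz Number.} Let $\vartheta=\vartheta(\overline G)$ be the Lov\'asz number of the complement of $G$. Let $\chi_v\le\vartheta$ be Schrijver's variant of it, also called the vector chromatic number of $G$. Theorem~\ref{thm:main} gives, for every graph,
\[
\price^\coh(G)=\vartheta,\qquad\qquad\price^\sep(G)=\chi_v .
\]
These identities are exact although $\Ee_\pack$ is unknown, and the theorem also covers $\rb\neq0$. For perfect graphs and edge-transitive graphs $\chi_v=\vartheta$, so all three prices agree. Stars and trees cost $2$, the complete graph costs $k$, and the pentagon costs $\sqrt5$.

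\paragraph{2. Feasible Margins.} Theorem~\ref{thm:region} shows that, with separate biases, the condition $3\m\le1+\rb$ becomes $(\chi_v+1)\m\le1+(\chi_v-1)\rb$. It also determines $\Ee^\sep_G$ to within half a bit at every feasible margin.

\paragraph{3. Capacity Can Rule Out Emergent Retrieval.} The answer to the second question is no. Theorem~\ref{thm:twist} gives graphs with $\vartheta\to\infty$ and $\price(G)=O(1)$. Their efficient constellations apply a different matrix in each modality, and these matrices accumulate a rotation along paths of $G$.

\paragraph{4. Sharing the Bias Can Be Expensive.} Theorem~\ref{thm:shared} gives graphs with $\chi_v\le3$ and $\price(G)\ge k^{\Omega(1)}$. Thus both inequalities in $\chi_v\le\price(G)\le\vartheta$ can be loose by unbounded factors.

\section{Background and Prior Work}

\paragraph{Solution Geometry with Sigmoid Loss.} Lee, Chang and Sohn \cite{LCS24} introduced embeddings that append a modality-dependent constant to a common vector. Construction 2 of \cite{BBNP25} extends these to $k$ modalities and is the closest earlier work. Our Construction~\ref{con:scalar} only replaces its simplex by a vector coloring. What is new is the converse and the examples that escape it. The follow-up \cite{BBKP26} treats two modalities with a general relevance matrix.

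\paragraph{More Than Two Modalities.} Stuart and Wolf \cite{SW26} study which distributions a sum of pairwise scores can represent. Che and Eysenbach \cite{CE25} justify comparing unpaired modalities under distributional assumptions. We know of no earlier capacity bound that depends on the synchronization graph.

\paragraph{Theta Functions.} A \emph{vector $t$-coloring} of $G$ consists of unit vectors $w_a\in\R^k$ with $\ip{w_a}{w_c}\le-1/(t-1)$ on all edges. It is \emph{strict} if equality holds on all edges. The least $t$ is $\chi_v$ for vector colorings and $\vartheta$ for strict ones \cite{KMS98}. We use the dual description
\begin{equation}\label{eq:dual}
\vartheta=\max\big\{\one^TZ\one:\ Z\succeq0,\ \tr Z=1,\ Z_{ac}=0\text{ for distinct non-adjacent }a,c\big\}.
\end{equation}
The same maximum over entrywise nonnegative $Z$ is $\chi_v$ \cite{Lov79,Sch79,GRRSV18}. Both numbers lie between the clique number and the chromatic number, so they agree on perfect graphs. Averaging a Gram matrix over automorphisms shows that they agree on edge-transitive graphs too. The Lov\'asz number has operational meanings in quantum channel coding \cite{Dal13,DW16}. Here it solves a Euclidean packing problem.

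\paragraph{Volumes under Pairwise Constraints.} The many-body Blaschke--Santal\'o inequality \cite{CLXX26} bounds the volumes of symmetric sets whose inner products, summed over all pairs, are bounded. It is a continuous relative of our problem for the complete graph. Because our vectors have unit norm, the Brunn--Minkowski inequality is enough for Theorem~\ref{thm:main}.

\section{Main Results}

\subsection{Constructions and Feasible Margins}\label{sec:region}

For $t\ge2$ put $\gamma_t=\big(1+(t-1)(\rb+\m)\big)/t$.

\begin{construction}[Scalar Adapters]\label{con:scalar}
Suppose that $\m+\rb\le1$ and $\gamma_t>0$. Let $(w_a)$ be a vector $t$-coloring. Let $X_1,\dots,X_N\in\R^{d-k}$ have squared norms $\gamma_t$ and pairwise distances at least $2\sqrt\m$. Set
\[
U^a_i=\big(X_i,\ \sqrt{1-\gamma_t}\,w_a\big).
\]
This is a $(G,\m,\rb)$-constellation with separate biases. If the coloring is strict, it is a coherent $(G,\m,\rb)$-constellation.
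\end{construction}

Indeed, $\ip{U_i^a}{U_i^c}-\ip{U_i^a}{U_j^c}=\frac12\|X_i-X_j\|^2\ge2\m$ for all $a,c$ and $i\ne j$. On an edge, $\ip{U_i^a}{U_i^c}$ does not depend on $i$ and is at most $\gamma_t-\frac{1-\gamma_t}{t-1}=\rb+\m$, with equality for a strict coloring.

\begin{theorem}[Feasible Margins]\label{thm:region}
Let $\m>0$ and $\m+\rb\le1$. Arbitrarily large $(G,\m,\rb)$-constellations with separate biases exist, in sufficiently high dimension, if and only if
\begin{equation}\label{eq:region}
(\chi_v+1)\,\m\le1+(\chi_v-1)\,\rb .
\end{equation}
In that case $\alpha=1-2\m/\gamma_{\chi_v}$ lies in $[0,1)$ and
\[
-\tfrac12\log(1-\alpha^2)\ \le\ \Ee^\sep_G(\m,\rb)\ \le\ -\tfrac12\log(1-\alpha).
\]
If $\chi_v=\vartheta$, the same holds for a shared bias, with or without coherence.
\end{theorem}

The proof is in Appendix~\ref{app:region}. For a single edge we recover the bounds of \cite[Theorems 3.3--3.5]{BBNP25}. At $\rb=0$ the best margin is $1/3$ for a star of any size and $1/(k+1)$ for the complete graph.

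\subsection{The Exact Price of a Synchronization Graph}\label{sec:main}

As $\m\to0$, the two bounds above differ by a factor $2$ in the margin, which is too coarse to tell a pentagon from a triangle. The next theorem removes this factor.

\begin{theorem}[Capacity at Small Margins]\label{thm:main}
Let $(t,\Nn)$ be either $(\vartheta,\Nn_G^\coh)$ or $(\chi_v,\Nn_G^\sep)$. Suppose that $\rb>-\frac1{t-1}$, $0<\m\le1-\rb$ and $n=d-k-1\ge1$. Put $\beta=\frac{1+(t-1)\rb}{t}$. Then
\[
\Delta_n\Big(\frac\beta\m\Big)^{n/2}\ \le\ \Nn(d,\m,\rb)\ \le\ \big(k^2+\lceil2/\m\rceil^k\big)\,\Delta_d\Big(2+\sqrt{\frac\beta\m+\frac{9k}\beta}\,\Big)^{d}.
\]
Hence the corresponding exponent is $\Ee_\pack+\frac12\log(\beta/\m)+O(\sqrt\m)$ for fixed $G$ and $\rb$. In particular, $\price^\coh(G)=\vartheta$ and $\price^\sep(G)=\chi_v$.
\end{theorem}

Every edge produces a sphere packing, and different edges produce different ones. We will show that a Minkowski average of these packings lies in a ball of radius about $\sqrt\beta$. We need two lemmas, both proved in Appendix~\ref{app:main}. Let $\ball$ denote the closed unit ball.

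\begin{lemma}[Dual Weights Come from Edges]\label{lem:weights}
Let $t\in\{\vartheta,\chi_v\}$, let $Z$ be optimal in the corresponding version of \eqref{eq:dual}, and put $\pi_a=Z_{aa}$. Then $Z\succeq t\,\pi\pi^T$. Moreover, there is a probability distribution $\lambda$ on the edges of $G$ with $\pi_a=\frac12\sum_{c:\,ac\in E(G)}\lambda_{ac}$ for all $a$.
\end{lemma}

\begin{lemma}[Finite Packings]\label{lem:pack}
If a finite set $\mathcal C\subset\R^d$ has pairwise distances at least $2r$, then $|\mathcal C|\le\Delta_d\vol(\mathcal C+2r\ball)/\vol(r\ball)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a densest packing of $\R^n$ by balls of radius $\sqrt\m$. By averaging, some ball of radius $\sqrt{\gamma_t}\ge\sqrt\beta$ contains at least $\Delta_n(\beta/\m)^{n/2}$ of the centers. Lifting this ball to a hemisphere in $\R^{n+1}$ does not decrease distances. Construction~\ref{con:scalar} now gives the lower bound.

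For the upper bound, fix a constellation and take $Z,\pi,\lambda$ from Lemma~\ref{lem:weights}. For an edge $ac$, the midpoints $M_i^{ac}=(U_i^a+U_i^c)/2$ satisfy
\begin{equation}\label{eq:mid}
\|M^{ac}_i-M^{ac}_j\|^2\ \ge\ \ip{U_i^a-U_j^a}{U_i^c-U_j^c}\ \ge\ 4\m\qquad(i\ne j).
\end{equation}

\emph{Step 1: Minkowski averages.} Suppose that a nonempty set $I\subseteq[N]$ satisfies
\begin{equation}\label{eq:rho}
\Big\|\sum_a\pi_aU^a_{i_a}\Big\|\le\rho\qquad\text{for all }i_1,\dots,i_k\in I.
\end{equation}
We claim that $|I|\le\Delta_d(2+\rho/\sqrt\m)^d$. Let $K_a=\conv\{U^a_i:i\in I\}$ and $K_{ac}=\conv\{M^{ac}_i:i\in I\}+2\sqrt\m\,\ball$. Then
\[
\sum_{ac\in E(G)}\lambda_{ac}K_{ac}\ \subseteq\ \sum_a\pi_aK_a+2\sqrt\m\,\ball\ \subseteq\ (\rho+2\sqrt\m)\,\ball .
\]
The Brunn--Minkowski inequality says that $\vol(\sum\lambda_{ac}K_{ac})^{1/d}\ge\sum\lambda_{ac}\vol(K_{ac})^{1/d}$. So some $K_{ac}$ has volume at most that of $(\rho+2\sqrt\m)\ball$. The claim follows from \eqref{eq:mid} and Lemma~\ref{lem:pack} with $r=\sqrt\m$.

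\emph{Step 2: Exceptional items.} Let $\eta>0$. If two items both have $\ip{U_i^a}{U_i^c}>\rb+\eta$ on the edge $ac$, the middle term of \eqref{eq:mid} exceeds $2\eta$. The midpoints lie in $\ball$, so comparing volumes gives
\begin{equation}\label{eq:exc}
\big|\{i:\ip{U_i^a}{U_i^c}>\rb+\eta\}\big|\le\big(1+\sqrt{2/\eta}\big)^d .
\end{equation}
Take $\eta=8\m/\beta$. The right side is then $2^{-d}(2+\sqrt{\beta/\m})^d\le\Delta_d(2+\sqrt{\beta/\m})^d$. Discard these items for all edges. This accounts for the term $k^2$ in the statement.

\emph{Step 3: Separate biases.} For any remaining items $i_1,\dots,i_k$, equal or not, $\ip{U^a_{i_a}}{U^c_{i_c}}\le\rb+\eta$ on every edge. The off-diagonal entries of $Z$ are nonnegative and sum to $t-1$. Hence
\[
t\,\Big\|\sum_a\pi_aU^a_{i_a}\Big\|^2\le\sum_{a,c}Z_{ac}\ip{U^a_{i_a}}{U^c_{i_c}}\le1+(t-1)(\rb+\eta).
\]
So the remaining items satisfy \eqref{eq:rho} with $\rho^2=\beta+\eta$.

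\emph{Step 4: Coherent constellations.} Now $Z$ may have negative entries, so we apply it to one item at a time. Let $Y_i=\sum_a\pi_aU^a_i$. For a remaining item, $\ip{U_i^a}{U_i^c}\in[\rb,\rb+\eta]$ on every edge. Also $\sum_{a,c}|Z_{ac}|\le(\sum_a\sqrt{\pi_a})^2\le k$. Therefore
\[
t\,\|Y_i\|^2\le\sum_{a,c}Z_{ac}\ip{U^a_i}{U^c_i}\le t\beta+k\eta .
\]
Split the remaining items into at most $\lceil2/\m\rceil^k$ classes, so that each of the $k$ numbers $\ip{U_i^a}{Y_i}\in[-1,1]$ varies by at most $\m$ within a class. If $i_1,\dots,i_k$ lie in one class, then \eqref{eq:coh} gives
\[
\Big\|\sum_a\pi_aU^a_{i_a}\Big\|^2\le\sum_{a,c}\pi_a\pi_c\ip{U^a_{i_a}}{U^c_{i_a}}=\sum_a\pi_a\ip{U^a_{i_a}}{Y_{i_a}}\le\|Y_{i_1}\|^2+\m .
\]
So each class satisfies \eqref{eq:rho} with $\rho^2=\beta+k\eta+\m$.

In both cases $\rho^2/\m\le\beta/\m+9k/\beta$, since $\beta\le1$. Step 1 completes the proof.
\end{proof}

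\subsection{Matrix Adapters Beat the Lov\'asz Number}\label{sec:twist}

Coherence entered the proof only in the last display, and it does not change the price when $\chi_v=\vartheta$. In general it is indispensable.

\begin{theorem}[Bounded Price with Unbounded Lov\'asz Number]\label{thm:twist}
There is an absolute constant $C_0$ and there are graphs $G$ with $\vartheta$ arbitrarily large such that
\[
\Ee_G(\m,0)\ge\frac12\log\frac1{C_0\m}\qquad\text{for all }0<\m\le\tfrac16 .
\]
In particular, $\price(G)\le C_0$.
\end{theorem}

\begin{proof}[Proof Sketch]
The complete proof is in Appendix~\ref{app:twist}. We replace the common vector $X_i$ of Construction~\ref{con:scalar} by $L_aX_i$, where $L_a$ is a matrix. An edge $ac$ then needs $L_a^TL_c$ to be symmetric positive definite. This relation is far from transitive, as is known from Ballantine's work on products of positive definite matrices \cite{Bal68}. We exhibit $64$ matrices of size $2\times2$ whose sum is zero, and for which this identity follows from linear relations inside triples of pairwise related matrices. Tensor powers and direct sums amplify these relations into a certificate that $\vartheta$ is large.
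\end{proof}

Call an item $i$ \emph{fully retrievable} if \eqref{eq:coh} holds for this $i$ and all $a,c,j$.

\begin{corollary}[Largest Constellations Fail at Emergent Retrieval]
There is a graph $G$ such that, for every small enough $\m$ and then every large enough $d$, the following holds. In every $(G,\m,0)$-constellation of maximum size in $\R^d$, at most a $2^{-d}$ fraction of the items are fully retrievable.
\end{corollary}

\begin{proof}
Take $G$ from Theorem~\ref{thm:twist} with $\vartheta\ge9C_0$. The fully retrievable items form a coherent constellation. For small $\m$, Theorem~\ref{thm:main} bounds their number by $e^{o(d)}(2/(\vartheta\m))^{d/2}$. The total number of items is at least $e^{-o(d)}(C_0\m)^{-d/2}$. The ratio is at most $e^{o(d)}(2/9)^{d/2}$.
\end{proof}

Retrieval along edges is perfect in any constellation, so all these failures occur between unpaired modalities.

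\subsection{The Cost of Sharing One Bias}\label{sec:shared}

After Theorem~\ref{thm:twist}, one might expect that a clever enough construction always brings the price down to $\chi_v$. It does not.

\begin{theorem}[Large Price with Bounded Vector Chromatic Number]\label{thm:shared}
Let $G_n$ be the graph on the $k=2^n$ vertices $\{\pm1\}^n$ in which $x$ and $y$ are adjacent if $\ip xy\le-n/2$. Then $\price^\sep(G_n)\le3$, while $\price(G_n)\ge k^{\delta}$ for an absolute constant $\delta>0$ and all large $n$.
\end{theorem}

Graphs on the cube are the classical examples with $\chi_v<\vartheta$ \cite{Sch79}. By Theorem~\ref{thm:twist}, a large $\vartheta$ does not imply a large price, so a separate argument is needed. It is given in Appendix~\ref{app:shared}.

\section{Limitations and Future Directions}

We determine two of the three prices for every graph. The third, for a shared bias without coherence, is determined only when $\chi_v=\vartheta$. We show that in general it is neither of these numbers, but we have no formula for it. The graphs in Theorem~\ref{thm:twist} and the constant $C_0$ are very large, and we do not know the smallest graph with $\price(G)<\vartheta$.

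Theorem~\ref{thm:main} is sharp when $\log N$ is large compared to $d$. Current models have $\log N\ll d$, where Theorem~\ref{thm:region} is the relevant statement. Finally, our results concern which zero-loss configurations exist. We do not analyze training and we report no experiments.

\begin{thebibliography}{GRRSV18}\small
\bibitem[Bal68]{Bal68} C. S. Ballantine. Products of positive definite matrices III. \emph{J. Algebra} 10, 1968.
\bibitem[BBKP26]{BBKP26} K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem[BBNP25]{BBNP25} K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. \emph{NeurIPS}, 2025. arXiv:2509.18552.
\bibitem[CE25]{CE25} Y. Che, B. Eysenbach. The ``law'' of the unconscious contrastive learner: probabilistic alignment of unpaired modalities. \emph{ICLR}, 2025.
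\bibitem[CLXX26]{CLXX26} S. Chen, Y. Li, D. Xi, Z.-F. Xu. The many-body Blaschke--Santal\'o type inequality via optimal transport. arXiv:2606.30579, 2026.
\bibitem[Dal13]{Dal13} M. Dalai. Lov\'asz's theta function, R\'enyi's divergence and the sphere-packing bound. arXiv:1301.6339, 2013.
\bibitem[DW16]{DW16} R. Duan, A. Winter. No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem[EP09]{EP09} M. Entov, L. Polterovich. Lie quasi-states. \emph{J. Lie Theory} 19, 2009.
\bibitem[GEL+23]{GEL23} R. Girdhar et al. ImageBind: one embedding space to bind them all. \emph{CVPR}, 2023.
\bibitem[GRR+18]{GRRSV18} C. Godsil, D. Roberson, B. Rooney, R. \v S\'amal, A. Varvitsiotis. Vector coloring the categorical product of graphs. arXiv:1801.08243, 2018.
\bibitem[HJ91]{HJ91} R. Horn, C. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
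\bibitem[KMS98]{KMS98} D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45, 1998.
\bibitem[LCS24]{LCS24} C. Lee, J. Chang, J. Sohn. Analysis of using sigmoid loss for contrastive learning. \emph{AISTATS}, 2024.
\bibitem[Lov79]{Lov79} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory} 25, 1979.
\bibitem[MS65]{MS65} T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem[Ran55]{Ran55} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.} 2, 1955.
\bibitem[Ran95]{Ran95} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[Sch79]{Sch79} A. Schrijver. A comparison of the Delsarte and Lov\'asz bounds. \emph{IEEE Trans. Inf. Theory} 25, 1979.
\bibitem[Sha59]{Sha59} C. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell Syst. Tech. J.} 38, 1959.
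\bibitem[SW26]{SW26} A. Stuart, F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
\bibitem[TKI20]{TKI20} Y. Tian, D. Krishnan, P. Isola. Contrastive multiview coding. \emph{ECCV}, 2020.
\bibitem[ZMKB23]{ZMKB23} X. Zhai, B. Mustafa, A. Kolesnikov, L. Beyer. Sigmoid loss for language image pre-training. \emph{ICCV}, 2023.
\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:region}: Feasible Margins}\label{app:region}

Define the centroids and covariances of a family of unit vectors $(U_i^a)$ by
\[
\bar U^a=\frac1N\sum_iU^a_i,\qquad S_{ac}=\frac1N\sum_i\ip{U^a_i}{U^c_i}-\ip{\bar U^a}{\bar U^c}.
\]

\begin{lemma}[Centroids Form a Vector Coloring]\label{lem:centroid}
Let $p=\rb+\m\le1$. If $S_{ac}\ge\Lambda$ and $\ip{\bar U^a}{\bar U^c}\le p-\Lambda$ on every edge, then $\Lambda\le\gamma_{\chi_v}$.
\end{lemma}

\begin{proof}
Since $\gamma_{\chi_v}\ge p$, we may assume that $\Lambda>p$. Then the centroids of non-isolated vertices are nonzero. We have $S_{aa}=1-\|\bar U^a\|^2$ and $S_{ac}\le\sqrt{S_{aa}S_{cc}}$, so Cauchy--Schwarz gives $\|\bar U^a\|\,\|\bar U^c\|\le1-S_{ac}\le1-\Lambda$ on edges. Adjacent normalized centroids thus have inner product at most $-\frac{\Lambda-p}{1-\Lambda}$. Hence $\frac{\Lambda-p}{1-\Lambda}\le\frac1{\chi_v-1}$, which rearranges to the claim.
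\end{proof}

The next lemma shows that many items force a large covariance. For $x_i=y_i$ it gives the exponent of Rankin's bound \cite{Ran55}. The proof optimizes weights in the manner of Motzkin and Straus \cite{MS65}. A volume estimate of the same flavor is \cite[Lemma 4.1]{CLXX26}.

\begin{lemma}[Size versus Covariance]\label{lem:cov}
Let $x_i,y_i\in\R^d$, $i\in[N]$, satisfy $\ip{x_i-x_j}{y_i-y_j}\ge2\mu>0$ for $i\ne j$, and let $S=\frac1N\sum_i\ip{x_i-\bar x}{y_i-\bar y}$. For $s\in(1,2]$ and $K=ds(s-1)/2$,
\[
N\le\big(e(K+1)\big)^{1/(s-1)}\max(1,S/\mu)^{sd/2}.
\]
In particular, if $\kappa'>\kappa>1$ are fixed, $N\ge(\kappa')^{d/2}$ and $d$ is large, then $S\ge\kappa\mu$.
\end{lemma}

\begin{proof}
Let $W_{ij}=\ip{x_i-x_j}{y_i-y_j}/(2\mu)$. This matrix has zero diagonal, off-diagonal entries at least $1$, and average entry $S/\mu$. If $\sum_iz_i=0$, then $-z^TWz=\frac1\mu\ip{\sum z_ix_i}{\sum z_iy_i}$. This form vanishes on a subspace of codimension at most $d$, so it has at most $d$ positive eigenvalues.

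For $\tau\ge1$ let $F(\tau)$ be the minimum of $w^TWw+\tau\sum_iw_i^s$ over probability vectors $w$. The function $F$ is concave, and $F(1)\ge1$ because $w^TWw\ge1-\sum w_i^2$.

Fix a minimizer $w$ and restrict all indices to its support. Put $\Sigma=\sum w_i^{2-s}$ and $\nu_i=w_i^{2-s}/\Sigma$. The second-order condition at $w$ reads
\[
-z^TWz\le\frac{\tau s(s-1)}{2\Sigma}\sum_i\frac{z_i^2}{\nu_i}\qquad\text{whenever }\sum_iz_i=0 .
\]
Compress the matrix $(-\sqrt{\nu_i\nu_j}\,W_{ij})$ to the orthogonal complement of the unit vector $(\sqrt{\nu_i})$. The compression has at most $d$ positive eigenvalues, each at most $\tau s(s-1)/(2\Sigma)$, and its trace is $\nu^TW\nu$. Cauchy--Schwarz gives $\Sigma\sum w_i^s\ge1$, so
\[
\nu^TW\nu\le K\tau/\Sigma\le K\tau\sum_iw_i^s .
\]
The function $\varphi(u)=\log\sum w_i^u$ is convex, so $\varphi(su)-s\varphi(u)$ is nondecreasing for $u\ge0$. Comparing $u=2-s$ with $u=1$ gives $\sum\nu_i^s\le\sum w_i^s$. Using $\nu$ as a competitor, we find
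\[
F(\tau)\le(K+1)\,\tau\sum_iw_i^s=(K+1)\,\tau F'(\tau)
\]
wherever $F$ is differentiable. Integrating, $F(\tau)\ge\tau^{1/(K+1)}$.

On the other hand, the uniform vector gives $F(\tau)\le\Phi+\tau N^{1-s}$ with $\Phi=\max(1,S/\mu)$. Choosing $\tau=(\Phi(1+1/K))^{K+1}$ yields $N^{s-1}\le K(1+1/K)^{K+1}\Phi^K\le e(K+1)\Phi^K$. For the last assertion, pick $s$ with $\kappa^s<\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Write $\gamma=\gamma_{\chi_v}$. Condition \eqref{eq:region} is equivalent to $2\m\le\gamma$. If it holds, Construction~\ref{con:scalar} applies to any number of orthogonal vectors of length $\sqrt\gamma$. It also applies to any rescaled spherical code with inner products at most $\alpha$. Such codes exist with exponent $-\frac12\log(1-\alpha^2)$ \cite{Sha59}. When $\chi_v=\vartheta$ we may use a strict coloring.

Conversely, in a constellation of size $N\ge2$ we have $\m\le1$. Every edge has $S_{ac}\ge2\m(1-1/N)$ and $\ip{\bar U^a}{\bar U^c}\le\rb-\m+2/N$. Lemma~\ref{lem:centroid} with $\Lambda=2\m-2/N$ gives $2\m\le\gamma$ as $N\to\infty$.

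For the upper bound on $R=\Ee_G^\sep(\m,\rb)$, we may assume that $R>0$. Fix $1<\kappa<e^{2R}$ and $\varepsilon>0$, and take a largest constellation in high dimension. By keeping a fraction of the items that depends only on $k$ and $\varepsilon$, we may assume that on each edge all $\ip{U_i^a}{U_i^c}$ lie in $[p_{ac},p_{ac}+\varepsilon]$, where $p_{ac}$ is their minimum. Put $q_{ac}=\rb_{ac}-\m$. Lemma~\ref{lem:cov} applies with $\mu=p_{ac}-q_{ac}\ge2\m$. It gives $S_{ac}\ge\kappa\mu\ge2\m\kappa$, and hence
\[
\ip{\bar U^a}{\bar U^c}\le p_{ac}+\varepsilon-\kappa\mu=q_{ac}+\varepsilon-(\kappa-1)\mu\le\rb+\m-(2\m\kappa-\varepsilon).
\]
By Lemma~\ref{lem:centroid}, $2\m\kappa-\varepsilon\le\gamma$. Thus $e^{2R}\le\gamma/(2\m)=1/(1-\alpha)$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}: Weights and Packings}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
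Let $\Pi=\diag(\pi)$. We first show that $Z\preceq t\Pi$. For $t=\vartheta$ and any $x$, the matrix $\diag(x)Z\diag(x)$ is zero or a positive multiple of a feasible matrix in \eqref{eq:dual}. So $x^TZx\le t\,x^T\Pi x$. For $t=\chi_v$, apply this to $|x|$ and use $x^TZx\le|x|^TZ|x|$. Equality holds at $x=\one$, so $Z\one=t\pi$. Cauchy--Schwarz for the form $Z$ gives $(t\,\pi^Tx)^2\le t\,x^TZx$, that is, $Z\succeq t\pi\pi^T$.

Suppose that $\lambda$ does not exist. Then $\pi$ lies outside the convex hull of the vectors $(\mathbf e_a+\mathbf e_c)/2$, $ac\in E(G)$. Take a separating functional and subtract a constant from it. We obtain $f\in\R^k$ with $f_a+f_c\le0$ on all edges and $\sum_a\pi_af_a>0$. Since
\[
\sum_a\pi_af_a=\int_0^\infty\big(\pi\{f>h\}-\pi\{f<-h\}\big)\,dh,
\]
there is $h>0$ for which $I=\{f>h\}$ and $J=\{f<-h\}$ satisfy $\pi(I)>\pi(J)$. All neighbors of vertices in $I$ lie in $J$. The matrix $A=Z-\Pi$ is supported on edges and satisfies $A\one=(t-1)\pi$. As $t\ge2$, it also satisfies $-(t-1)\Pi\preceq A\preceq(t-1)\Pi$. Therefore
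\[
(t-1)\,\pi(I)=\one_I^TA\one=\one_I^TA\one_J\le(t-1)\sqrt{\pi(I)\pi(J)},
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
We use the standard device of thinning random translates. Let $\mathcal C'=\mathcal C+2r\ball$ have volume $v$. Take a large cubical torus of volume $V$ and independent uniform points $z_1,z_2,\dots$ in it. Keep a point of $\mathcal C+z_j$ unless it lies in $\mathcal C'+z_l$ for some $l<j$. The points kept are at distance at least $2r$ from each other. Their expected number is $|\mathcal C|\sum_{j\ge1}(1-v/V)^{j-1}=|\mathcal C|V/v$. So some periodic packing has density at least $|\mathcal C|\vol(r\ball)/v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:twist}: Matrix Adapters}\label{app:twist}

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for its Frobenius norm.

\subsection{A Family of Matrices}

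\begin{proposition}\label{prop:family}
There is an absolute constant $\sigma>0$ such that for every $\varepsilon>0$ the following exist: a finite family $(L_x)_{x\in\Omega}$ of real $n\times n$ matrices, with Gram matrix $H_{xy}=\tr(L_x^TL_y)$, and a matrix $Z\in\R^{\Omega\times\Omega}$, such that
\begin{enumerate}
\item[(a)] $H_{xx}\le1/4$ for all $x$;
\item[(b)] if $Z_{xy}\ne0$, then $L_x^TL_y$ is symmetric and $L_x^TL_y\succeq(\sigma/n)I$;
\item[(c)] $Z\succeq0$, $Z\one=\one$ and $\|Z\circ H\|<\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $L,L'$ \emph{compatible} if $L^TL'$ is symmetric positive definite. An invertible matrix is compatible with itself. A positive combination of two compatible matrices is compatible with both. Tensor products and direct sums of compatible pairs are compatible. Given a family $(L_x)$, call a matrix $Z$ \emph{local} if $Z_{xy}\ne0$ only for compatible $L_x,L_y$. Write $ZL=0$ if $\sum_yZ_{xy}L_y=0$ for all $x$.

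\emph{Step 1: Sixty-four matrices.} This step is a finite variant of the argument that a function which is linear on the isotropic subspaces of a symplectic space of dimension at least four is linear \cite{EP09}. For $p,q\in\mathbb C$ let $L(p,q)$ be the map $z\mapsto pz+q\bar z$ on $\mathbb C=\R^2$. It has determinant $|p|^2-|q|^2$, trace $2\operatorname{Re}p$ and transpose $L(\bar p,q)$. Moreover,
\[
L(p,q)^TL(p',q')=L\big(\bar pp'+q\bar q',\ \bar pq'+q\bar p'\big).
\]
So two such maps with positive determinants are compatible whenever $\bar pp'+q\bar q'$ is a positive real number.

Let $\zeta=e^{\mathrm i\pi/8}$. For $j\in\mathbb Z_{16}$ put $A_j^\pm=L(\zeta^j,\pm2^{-1/4}\zeta^{2j})$. All these have determinant $1-2^{-1/2}>0$. For the pair $A_j^+,A_j^-$ the number $\bar pp'+q\bar q'$ equals $1-2^{-1/2}$. For the pair $A^\pm_{j-1},A^\pm_{j+1}$, with equal signs, it equals $\zeta^2+2^{-1/2}\zeta^{-4}=2^{-1/2}$. Both pairs are therefore compatible. With $u=\cos\frac\pi8>v=\cos\frac\pi4$, define $B_j^\pm$ by
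\begin{equation}\label{eq:rel}
(1+u)B_j^\pm=A_{j-1}^\pm+A_{j+1}^\pm=(u+v)A_j^\pm+(u-v)A_j^\mp .
\end{equation}
The second equality holds because both sides equal $L(2u\zeta^j,\pm2v\,2^{-1/4}\zeta^{2j})$.

Let $\Omega_0$ index the $64$ matrices $A_j^\pm,B_j^\pm$, and write $[\,\cdot\,]$ for the standard basis vectors of $\R^{\Omega_0}$. Set
\[
r_j^\pm=[A^\pm_{j-1}]+[A^\pm_{j+1}]-(1+u)[B_j^\pm],\qquad
\tilde r_j^\pm=(1+u)[B_j^\pm]-(u+v)[A_j^\pm]-(u-v)[A_j^\mp].
\]
By \eqref{eq:rel}, each of these vectors is a linear relation among three pairwise compatible matrices. Each has coordinate sum $1-u>0$. Let $\kappa=\frac{3+u}{1+3u}>1$ and
\[
R=\sum_{j,\pm}\Big(r_j^\pm(r_j^\pm)^T+\kappa\,\tilde r_j^\pm(\tilde r_j^\pm)^T\Big).
\]
The vector $R\one/(1-u)$ has entry $2-2u\kappa$ at each $A_j^\pm$ and entry $(1+u)(\kappa-1)$ at each $B_j^\pm$. By the choice of $\kappa$, these are equal and positive. Hence a positive multiple $Z_0$ of $R$ satisfies
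\begin{equation}\label{eq:four}
Z_0\text{ is local},\qquad Z_0\succeq0,\qquad Z_0\one=\one,\qquad Z_0L=0 .
\end{equation}

\emph{Step 2: A spectral gap.} The graph of compatible pairs on $\Omega_0$ is connected, since $B_j^\pm$ is adjacent to $A^\pm_{j-1},A^\pm_{j+1},A_j^+$ and $A_j^-$. Let $Q$ be the identity minus $1/128$ times its Laplacian. Then $Q$ is local and positive semidefinite, $Q\one=\one$, and $Q$ has norm $\lambda_0<1$ on $\one^\perp$.

On $\Omega_1=\Omega_0^s$ consider the matrices $L_{x_1}\otimes\dots\otimes L_{x_s}$, rescaled by a common positive factor so that their squared Frobenius norms are at most $1/4$. Put
\[
Z_1=\frac1s\sum_{l=1}^sQ^{\otimes(l-1)}\otimes Z_0\otimes Q^{\otimes(s-l)} .
\]
Each summand satisfies \eqref{eq:four} for the new family, and so does $Z_1$. Split every tensor factor as $\R\one\oplus\one^\perp$. The resulting orthogonal subspaces are invariant under $Z_1$. On a subspace with $h\ge1$ factors $\one^\perp$, the norm of $Z_1$ is at most $\lambda_0^h+\frac hs\|Z_0\|\lambda_0^{h-1}$. Since $h\lambda_0^{h-1}$ is bounded, we can fix an absolute constant $s$ for which $Z_1$ has norm $\lambda_1<1$ on $\one^\perp$.

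Let $H_1$ be the Gram matrix of this family. Let $\sigma_1>0$ be the least eigenvalue of $L_x^TL_y$ over its compatible pairs. Nothing so far depends on $\varepsilon$.

\emph{Step 3: Direct sums.} On $\Omega=\Omega_1^T$ put $L_x=T^{-1/2}(L_{x_1}\oplus\dots\oplus L_{x_T})$ and $Z=Z_1^{\otimes T}$. Then $n=2^sT$, and (a) and (b) hold with $\sigma=2^s\sigma_1$. Clearly $Z\succeq0$ and $Z\one=\one$. Since $H_{xy}=\frac1T\sum_l(H_1)_{x_ly_l}$,
\[
Z\circ H=\frac1T\sum_{l=1}^TZ_1^{\otimes(l-1)}\otimes(Z_1\circ H_1)\otimes Z_1^{\otimes(T-l)} .
\]
The symmetric matrix $Z_1\circ H_1$ annihilates $\one$, because $Z_1L=0$. Split the tensor factors as before. On a subspace with $h$ factors $\one^\perp$ only $h$ summands survive. So
\[
\|Z\circ H\|\le\frac1T\,\|Z_1\circ H_1\|\,\max_{h\ge1}h\lambda_1^{h-1},
\]
which is below $\varepsilon$ for large $T$.
\end{proof}

\subsection{The Graph}

Fix $\varepsilon>0$ and apply Proposition~\ref{prop:family}. Choose a symmetric matrix $\tilde H$ with rational entries such that
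\[
\tilde H\succeq H,\qquad\tilde H_{xx}\le\tfrac13,\qquad\|Z\circ\tilde H\|<\varepsilon .
\]
For small $\xi>0$, any rational symmetric matrix close enough to $H+\xi I$ will do. Let $(v_x)$ be vectors with Gram matrix $\tilde H-H$. Put $\theta_{xy}=-2\tilde H_{xy}\in[-\frac23,\frac23]$. Let $D$ be a large integer for which all the numbers $D(1-\theta_{xy})/2$ are even integers.

The vertex set of $G$ is $\Omega\times\{\pm1\}^D$. Two vertices $(x,w)$ and $(y,w')$ are adjacent if
\[
Z_{xy}\ne0\qquad\text{and}\qquad\ip w{w'}=\theta_{xy}D .
\]
There are no loops, since $\theta_{xx}\ne1$.

\subsection{The Lov\'asz Number Is Large}

Let $M_\theta$ be the symmetric matrix that averages a function on $\{\pm1\}^D$ over the points $w'$ with $\ip w{w'}=\theta D$. The Walsh characters of degree $j$ are eigenvectors of $M_\theta$ with eigenvalue
\[
\psi_j(\theta)=\mathbb E\,(-1)^{|F\cap[j]|},
\]
where $F$ is a uniformly random subset of $[D]$ of size $D(1-\theta)/2$. For our values of $\theta$ this size is even, so $\psi_j=\psi_{D-j}$. We claim that for each of these values,
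\begin{equation}\label{eq:kraw}
\max_{1\le j\le D/2}|\psi_j(\theta)-\theta^j|\longrightarrow0\qquad\text{as }D\to\infty .
\end{equation}
Any fixed number of coordinates of $F$ are asymptotically independent, so $\psi_j(\theta)\to\theta^j$ for fixed $j$. For $j_0\le j\le D/2$, pair $l$ with $D+1-l$ for each $l\le j_0$. Call a pair split if $F$ contains exactly one of its elements. Swapping the elements of the first split pair is an involution that reverses the sign of $(-1)^{|F\cap[j]|}$. So $|\psi_j(\theta)|$ is at most the probability that no pair is split. This probability does not depend on $j$ and tends to $((1+\theta^2)/2)^{j_0}$. Taking $j_0$ large proves \eqref{eq:kraw}.

Define $\mathcal A_{(x,w),(y,w')}=Z_{xy}\,(M_{\theta_{xy}})_{ww'}$. This matrix is symmetric, is supported on the edges of $G$, and satisfies $\mathcal A\one=\one$. In the Walsh basis it is block diagonal, with blocks $(Z_{xy}\psi_j(\theta_{xy}))_{x,y}$ for $0\le j\le D/2$. The block with $j=0$ is $Z\succeq0$. Since $\Omega$ is fixed, \eqref{eq:kraw} shows that for large $D$ every other block is within $\varepsilon$ in norm of
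\[
(-1)^j\,2\,(Z\circ\tilde H)\circ(2\tilde H)^{\circ(j-1)} .
\]
By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with diagonal entries at most $1$ does not increase the operator norm \cite[Chapter 5]{HJ91}. So the last matrix has norm below $2\varepsilon$, and $\mathcal A\succeq-3\varepsilon I$.

If $(g_a)$ is a strict vector $t$-coloring of $G$, it follows that
\[
0\le\sum_{a,c}(\mathcal A+3\varepsilon I)_{ac}\ip{g_a}{g_c}=k\Big(3\varepsilon-\frac1{t-1}\Big).
\]
Hence $\vartheta\ge1+1/(3\varepsilon)$.

\subsection{The Constellation}

Let $0<\m\le1/6$ and let $\ell$ be large. Let $Y_1,\dots,Y_N$ be a maximal subset of $\{Y\in\R^{n\times\ell}:\|Y\|\le1\}$ with pairwise Frobenius distances at least $2\sqrt{\m n/\sigma}$. If $Y$ is uniform in the Frobenius ball of radius $\sqrt n/2$, then $YY^T\to I/4$ in probability as $\ell\to\infty$. So $\{\|Y\|\le1\}$ has at least half the volume of that ball. By maximality,
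\[
N\ge\frac12\Big(\frac{\sigma}{16\m}\Big)^{n\ell/2}.
\]
Let $X_i=\big[\,Y_i\ \ (I-Y_iY_i^T)^{1/2}\,\big]\in\R^{n\times(\ell+n)}$. Then $X_iX_i^T=I$ and $\|X_i-X_j\|_F^2\ge4\m n/\sigma$ for $i\neq j$. For a vertex $a=(x,w)$ define
\[
U_i^a=\Big(L_xX_i,\ \ v_x,\ \ \frac w{\sqrt{2D}},\ \ \sqrt\m,\ \ \sqrt{\tfrac12-\m-\tilde H_{xx}}\ \mathbf e_a\Big),
\]
where the first block is read as a vector and $\mathbf e_a\in\R^k$ is a standard basis vector. Since $\|L_xX_i\|_F^2=H_{xx}$, this is a unit vector. On an edge from $a=(x,w)$ to $c=(y,w')$ the matrix $L_x^TL_y$ is symmetric, and therefore
\begin{align*}
\ip{U_i^a}{U_j^c}&=\tr(X_i^TL_x^TL_yX_j)+(\tilde H_{xy}-H_{xy})-\tilde H_{xy}+\m\\
&=\m-\tfrac12\tr\big((X_i-X_j)^TL_x^TL_y(X_i-X_j)\big).
\end{align*}
This equals $\m$ for $i=j$. By Proposition~\ref{prop:family}(b) it is at most $-\m$ for $i\ne j$. We have a $(G,\m,0)$-constellation in dimension $n\ell+O(1)$. As $\Nn_G$ is nondecreasing in $d$, the bound on $\Ee_G$ follows with $C_0=16/\sigma$. Finally $\price(G)\le C_0$ because $\Ee_\pack\le0$. \qed

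\section{Proof of Theorem~\ref{thm:shared}: Sharing One Bias}\label{app:shared}

The vectors $x/\sqrt n$ form a vector $3$-coloring, so $\price^\sep(G_n)\le3$ by Theorem~\ref{thm:main}.

Fix a large $n$ and put $\eta=e^{-n/50}$. Let $R=\Ee_{G_n}(\m,0)$ and $\Lambda=\m e^{2R}$. By Theorem~\ref{thm:main}, $R$ is finite and tends to infinity as $\m\to0$. Take $\m$ so small that $e^R>1+\sqrt{2/\eta}$, and take a largest $(G_n,\m,0)$-constellation in high dimension. Discard the items with $\ip{U_i^x}{U_i^y}>\eta$ on some edge. By \eqref{eq:exc} they are a vanishing fraction.

Let $P_{xy}$ be the average of $\ip{U^x_i}{U^y_i}$ over the remaining items, and let $S$ be their covariance matrix as in Appendix~\ref{app:region}. Then $0\preceq S\preceq P$ and $P$ has unit diagonal, so all entries of $S$ and $P$ lie in $[-1,1]$. On every edge $0\le P_{xy}\le\eta$. Lemma~\ref{lem:cov} with $\mu=2\m$ and $\kappa=e^{2R}/2$ gives $S_{xy}\ge\Lambda$ on every edge. In particular $\Lambda\le1$.

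For $M\in\{S,P\}$ define the polynomial
\[
f_M(z)=\sum_{J\subseteq[n]}z^{|J|}\,4^{-n}\sum_{x,y}M_{xy}\prod_{l\in J}x_ly_l .
\]
The coefficients of $f_S$ are nonnegative and at most those of $f_P$. For real $z\in[-1,1]$, $f_M(z)$ is the expectation of $M_{xy}$ when the pairs $(x_l,y_l)$ are independent uniform signs with correlation $z$. Thus $f_P(1)=1$, and so $|f_P|\le1$ on the unit disc.

For $z\in[-0.9,-0.7]$, Hoeffding's inequality shows that $xy$ is an edge with probability at least $1-\eta$. On this interval, therefore, $|f_P|\le2\eta$ and $f_S\ge\Lambda-2\eta$. Apply the two-constants theorem \cite[Section 4.3]{Ran95} to $\log|f_P|$ on the unit disc slit along the interval. It gives $f_P(0.7)\le(2\eta)^\omega$, where the absolute constant $\omega\in(0,1)$ is the harmonic measure of the slit seen from $0.7$. Hence
\[
\Lambda-2\eta\le f_S(-0.7)\le f_S(0.7)\le f_P(0.7)\le(2\eta)^\omega ,
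\]
and $\Lambda\le4\eta^\omega$ for all small $\m$. Since $\Ee_\pack\ge-\log2$, we conclude that $\price(G_n)\ge e^{\omega n/50}/16$. This is at least $k^\delta$ for $\delta=\omega/50$ and large $n$. \qed

\end{document}
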